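# Lower Bounds That Match Latent-IMH for Gaussian-Mixture Priors and Accurate Approximate Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many exact solves one posterior sample costs in a $d$-dimensional Bayesian linear inverse problem, when an approximate operator with spectral error $\delta\le d^{-1/2}$ is free. The prior is a mixture of unit-covariance Gaussians with means of norm at most $R$, the data are drawn from the model, and $\beta=\delta R$ is large. We prove that the Latent-IMH sampler of Chen and Biros reaches any fixed total variation error in $\exp(\beta^2/2+O(\beta))$ solves, whatever the noise. We then prove matching worst-case lower bounds for all adaptive algorithms. If $\beta^2\le\theta\log d$ with $\theta<2$, no algorithm using forward and inverse solves gains more than a factor $e^{o(\beta)}$. If $\beta^2\le\log d$, adding adjoint solves gains at most a factor $e^{O(\beta)}$. If $\beta^2\ge\theta\log d$ with $\theta>2$, every adjoint-free algorithm needs $\Omega(d)$ solves, the cost of assembling the operator. The hard priors have many components. For $M$ components, Gaussian noise and small $\delta\sqrt d$, a number of adjoint solves polynomial in $\beta$ and $\log M$ suffices.

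## 1 INTRODUCTION

Consider the model
$$
u=Fx,\qquad y=Ou+e,\qquad x\sim p,\quad e\sim q, \tag{1}
$$
in which $F$ is expensive to apply and the observation operator $O$ is cheap. Typically $F$ solves a differential equation, and a coarse grid or an incomplete factorization supplies a cheap approximation $\widetilde F$. The goal is to sample the posterior $\pi(x|y)$ with few exact solves.

Chen and Biros (2026a) proposed Latent-IMH for this task. It samples the latent variable $u$ under the approximate model, recovers $x=F^{-1}u$ with one exact solve, and applies an independence Metropolis–Hastings (IMH) correction. They report a particularly large advantage for a Gaussian-mixture prior. Their mixing bounds require a log-concave posterior, so they do not cover such priors in general.

There are reasons to expect that Latent-IMH can be beaten. Each solve returns $d$ numbers, and the method reduces them to one weight. It never combines solves, although $F$ is linear. It also makes no use of the adjoint $F^\top$. We show that, for mixtures, none of these options changes the leading exponent of the worst-case cost in the ranges of Table 1.

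**Table 1.** Worst-case number of exact solves for a fixed error $\varepsilon\in(0,1)$, with $\delta\le d^{-1/2}$ and $\beta\to\infty$. Latent-IMH attains the first and third rows.

| Solves allowed | Range | Solves needed |
|---|---|---|
| $F,F^{-1}$ | $\beta^2\le\theta\log d,\ \theta<2$ | $\exp(\beta^2/2+\beta\,\Phi^{-1}(1-\varepsilon)+o(\beta))$ |
| $F,F^{-1}$ | $\beta^2\ge\theta\log d,\ \theta>2$ | $\Theta(d)$ |
| $F,F^{-1},F^\top,F^{-\top}$ | $\beta^2\le\log d$ | $\exp(\beta^2/2\pm O(\beta))$ |
| $F,F^{-1},F^\top,F^{-\top}$ | $\beta^2\ge\theta\log d,\ \theta>2$ | $\Omega(\min\{\beta^2\sqrt d,\ d\})$ |

Related work includes the sample size of importance sampling (Chatterjee and Diaconis, 2018) and of approximate rejection sampling (Block and Polyanskiy, 2023). These give costs exponential in a divergence, but for procedures that reweight or select independent proposals. Exponential bounds for general algorithms are known when the oracle is an unknown nonlinear function (He and Zhang, 2025; arXiv:2612.35381). Such a function can hide mass in a small region. Our oracle is a matrix, and the prior is known.

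Another line of work treats matrix–vector oracles. Chewi et al. (2023) and Zhou and Suzuki (2026) prove lower bounds for sampling a single Gaussian. Dereziński et al. (2026) and Halikias et al. (2026) quantify the cost of a missing transpose. These works do not supply an accurate approximate operator. With one, a standard Gaussian prior needs only $O(1)$ solves (Theorem 3.2). Proximal-IMH (Chen and Biros, 2026b) is a later method with a different proposal. Our lower bounds apply to it, to delayed acceptance, and to MALA and NUTS, provided they access $F$ through solves.

**The contributions of this paper are the following.**

❶ We bound the error of Latent-IMH by the error of its latent prior, uniformly in $O$ and $q$. Chen and Biros (2026a) ask for such a connection (Section 3).

❷ We prove the lower bounds in Table 1 (Section 4).

❸ We show that adjoint solves give an exponential improvement for mixtures of moderate size, when the noise is Gaussian and $\delta\sqrt d$ is small (Section 5).

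## 2 PROBLEM SETTING AND METHODS

### 2.1 Problem setting

We take $F$ and $\widetilde F$ to be invertible $d\times d$ matrices, the form to which Chen and Biros (2026a) reduce (1). Let $A=OF$ and $\widetilde A=O\widetilde F$. An *instance* with parameters $(d,\delta,R)$, where $\delta\le1/2$, has an arbitrary $O$, an arbitrary noise density $q$, and
$$
\|I-\widetilde F^{-1}F\|_2\le\delta,\qquad p=\int\mathcal N(\mu,I)\,d\nu(\mu),\qquad \nu\{|\mu|\le R\}=1 .
$$
Priors of this form include Gaussian kernel density estimates and generative models with a bounded decoder and Gaussian output noise. We set
$$
\beta=\delta R,\qquad \omega=\delta\sqrt d,\qquad z_n=\frac{\log n}{\beta}-\frac\beta2 .
$$
Thus $\beta$ bounds how far the operator error moves a component, and $\omega$ bounds how much it distorts the component's shape. The second-order results use the following regime.

**Assumption 2.1.** $\delta\le d^{-1/2}$ and $2\le\beta\le d^{1/6}$.

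We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. The letters $C$ and $c$ denote positive constants, absolute unless stated otherwise.

### 2.2 Latent-IMH

Given a positive latent prior $\widetilde p$, Latent-IMH draws $u$ with density proportional to $q(y-Ou)\widetilde p(u)$ and proposes $x=F^{-1}u$. The IMH weight is $p(x)/\widetilde p(u)$. The chain starts from a proposal, so $n$ inverse solves give $n-1$ steps. The proposal law $\pi_l(\cdot|y)$ is the exact posterior for the prior
$$
p_l(x)=\widetilde p(Fx)\,|\det F| .
$$
Unless stated otherwise, $\widetilde p$ is the law of $\widetilde Fx$ for $x\sim p$.

### 2.3 Cost and error

A sampler knows $y$ and the whole instance except $F$. It makes at most $n$ exact solves at adaptively chosen vectors and outputs a point of $\mathbb R^d$. All other computation is exact and free, including sampling from the approximate model. Exact solves made in advance count toward $n$. The *error* of a sampler is
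$$
\mathbb E_y\,\big\|\text{law of the output given }y-\pi(\cdot|y)\big\|_{\rm TV},
$$
with $y$ drawn from (1). Taking the worst case over instances, we define:

- $\mathcal E_{\rm lat}(n)$, the error of Latent-IMH;
- $\mathcal E_{\rm fwd}(n)$, the least error of a sampler using $F$ and $F^{-1}$;
- $\mathcal E_{\rm all}(n)$, the least error of a sampler using $F,F^{-1},F^\top$ and $F^{-\top}$.

Then $\mathcal E_{\rm all}\le\mathcal E_{\rm fwd}\le\mathcal E_{\rm lat}$, and $\mathcal E_{\rm fwd}(d)=0$. Let $n_{\rm lat}(\varepsilon)$, $n_{\rm fwd}(\varepsilon)$ and $n_{\rm all}(\varepsilon)$ be the least $n$ for which the corresponding error is at most $\varepsilon$.

**Remark (padding).** We may append unobserved standard normal coordinates on which $F=\widetilde F=I$. This does not make an instance easier. Hence lower bounds carry over to larger $d$, and trivially to larger $\delta$.

## 3 LATENT PRIOR ERROR VS. SAMPLING ERROR

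The first result holds for any prior and any latent prior.

**Proposition 3.1.** *Let $p=\int p_\mu\,d\nu$ and $p_l=\int p_{l,\mu}\,d\nu$, where the $p_\mu$ are densities and the $p_{l,\mu}$ are positive densities. Draw $\mu\sim\nu$ and $x\sim p_\mu$, and let $\ell=p_\mu(x)/p_{l,\mu}(x)$. For every $O$, $q$, $n\ge2$ and $t\in\mathbb R$, the error of Latent-IMH with $n$ solves is at most*
$$
\mathbb P(\log\ell>t)+2\sqrt{e^t/n}.
$$

With a one-point $\nu$, the variable $\ell$ is the ratio of the true and approximate densities of $u$. The proposition therefore also covers a learned $\widetilde p$. For Gaussian mixtures it gives the following bounds.

**Theorem 3.2.**

*(a) For $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that*
$$
\log n_{\rm lat}(\varepsilon)\le\tfrac12\beta^2+\tfrac32\omega^2+C_\varepsilon(1+\beta+\omega).
$$

*(b) Under Assumption 2.1, $\ \mathcal E_{\rm lat}(n)\le\bar\Phi(z_n)+C\beta^{-1/2}$ for all $n\ge2$.*

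Neither bound depends on the noise or on the number of components. The proofs are in Appendix A.

## 4 LATENT-IMH VS. ARBITRARY SAMPLERS

All lower bounds in this section use $\widetilde F=I$ and Gaussian noise $\mathcal N(0,\sigma^2I)$, for any chosen $\sigma\in(0,1/\beta]$. We first show that the error curve in Theorem 3.2(b) is the best possible without adjoints.

**Theorem 4.1.** *Under Assumption 2.1, for $1\le n\le d/\beta^4$,*
$$
\mathcal E_{\rm fwd}(n)\ge\bar\Phi(z_n)-C\beta^{-1/2}.
$$

With adjoints, the error still stays near one until $\log n$ is within $O(\beta)$ of $\beta^2/2$.

**Theorem 4.2.** *Under Assumption 2.1, for $1\le n\le\sqrt d$ with $z_n<0$,*
$$
\mathcal E_{\rm all}(n)\ge1-C/|z_n| .
$$

Combining these with Theorem 3.2(b) gives the first and third rows of Table 1.

**Corollary 4.3.** *Fix $\varepsilon\in(0,1)$ and $\theta<2$, and let $\beta\to\infty$ with $\delta\le d^{-1/2}$. If $\beta^2\le\theta\log d$, then $\log n_{\rm lat}(\varepsilon)$ and $\log n_{\rm fwd}(\varepsilon)$ both equal*
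$$
\beta^2/2+\beta\,\Phi^{-1}(1-\varepsilon)+o(\beta).
$$
*If $\beta^2\le\log d$, then also $|\log n_{\rm all}(\varepsilon)-\beta^2/2|=O_\varepsilon(\beta)$.*

Beyond $\beta^2=2\log d$, the approximate operator saves an adjoint-free sampler at most a constant factor over assembling $F$.

**Theorem 4.4.** *For $\varepsilon\in(0,1)$ and $\theta>2$ there are $c,d_0>0$ such that, if $d\ge d_0$, $\delta\le d^{-1/2}$ and $\beta^2\ge\theta\log d$, then*
$$
n_{\rm fwd}(\varepsilon)\ge cd,\qquad n_{\rm all}(\varepsilon)\ge c\min\{\beta^2\sqrt d,\ d\}.
$$

**Hard instances.** We split $x=(x_1,x_2)$, observe the first block of $u$, and take
$$
F=\begin{pmatrix}I&\delta U\\0&I\end{pmatrix},\qquad y=x_1+\delta Ux_2+e, \tag{2}
$$
where $U$ is a random orthogonal matrix. Each component $i$ has a direction $b_i$ in the second block and a known residual $r_i$ in the first. Its *score* is $\langle r_i,Ub_i\rangle$. A typical component has a score close to $\mathcal N(0,1)$, whereas the component of a posterior sample has a score close to $\mathcal N(\beta,1)$. We show that $n$ solves cannot find a score much above $\sqrt{2\log n}$.

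For Theorem 4.1, all components share one residual, proportional to $y$. A single adjoint solve would then reveal every score, so Theorem 4.2 needs another prior. There, the first blocks of the means form a random code whose logarithmic size exceeds the mutual information of the Gaussian channel by $\Theta(\sqrt d)$. This is the scale of the channel dispersion (Polyanskiy et al., 2010). The excess is large enough that typical data fit many components with nearly orthogonal residuals. It is small enough that choosing among these components adds only $O(1)$ to the score. The proofs are in Appendix B.

## 5 MIXTURES WITH FEWER COMPONENTS

The hard priors must be rich. If the means span a subspace of dimension $m$, then $m$ forward solves give $F\mu$ for every mean. We may then use the mixture of the laws $\mathcal N(F\mu,\widetilde F\widetilde F^\top)$ as the latent prior. Only the term $S$ remains in (3) below, and $O_\varepsilon(1)$ further solves suffice when $\omega\le1$.

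Adjoint solves extend the easy range much further.

**Proposition 5.1.** *Suppose that $q=\mathcal N(0,\sigma^2I)$, $\beta\ge1$, and $\nu$ has $M$ atoms. Let $\varepsilon\in(0,1/2)$ and $L=\log(4M/\varepsilon)$. Some sampler has error at most $5\varepsilon+2\omega$ and uses one forward solve, one inverse solve, and $O(\varepsilon^{-2}\beta^2(\beta^2+L)L)$ adjoint solves.*

The prior in Theorem 4.1 has $\lceil e^{2\beta^2}\rceil$ components. For small $\omega$, every mixture of this size can be sampled to constant error with $O(\beta^6)$ solves, including adjoints. In the same regime, any prior that forces $e^{\Omega(\beta^2)}$ solves despite adjoints must have doubly exponentially many components. The proof is in Appendix C.

## 6 CONCLUSIONS

For Gaussian-mixture priors and $\delta\le d^{-1/2}$, Latent-IMH has the optimal worst-case exponent among adjoint-free samplers until its cost approaches $d$. Its second-order term is optimal as well. Up to a cost of $\sqrt d$, the leading exponent remains optimal when adjoints are allowed. A substantially faster method in these ranges must use more structure in the prior or in the operator error.

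**Limitations.** The bounds concern one sample, worst-case priors and a black-box $F$. They do not apply to a fixed small mixture, such as the three-component example of Chen and Biros (2026a). For $\omega>1$, padding gives the lower bounds with $d$ replaced by $\lfloor\delta^{-2}\rfloor$, but we do not claim that the term $\frac32\omega^2$ is necessary. With adjoints, we have not determined the cost once $\beta^2$ substantially exceeds $\log d$, unless $\beta^2\gtrsim\sqrt d$. We report no numerical experiments.

# APPENDIX

## APPENDIX OUTLINE

- Appendix A proves the upper bounds for Latent-IMH.
- Appendix B proves two lemmas, derives one general lower bound, and deduces Theorems 4.1, 4.2 and 4.4.
- Appendix C proves Proposition 5.1.

## A PROOFS OF SECTION 3

### A.1 Supporting lemma

We use the standard coupling of IMH chains by common random numbers; see Deligiannidis et al. (2024).

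**Lemma A.1.** *Let $w=d\pi/dg$. Start IMH with proposal $g$ from $g$, and run $n-1\ge1$ steps. For every $L>0$, the resulting law is within $\pi(w>L)+L/n$ of $\pi$ in total variation.*

*Proof.* The law of $w$ under $\pi$ is the size-biased version of its law under $g$. We can therefore couple $X_0\sim g$ and $Y_0\sim\pi$ so that $w(X_0)\le w(Y_0)$. Give both chains the same proposals $x'$ and the same uniform variables.

If $Y$ accepts, so does $X$, and the chains merge. If $Y$ rejects, then $w(x')<w(Y)$, so the order of the weights persists. Let $a=\pi(w\le L)$. When $w(Y_0)\le L$, the chain $Y$ accepts with probability at least $\mathbb E_g\min\{1,w/L\}\ge a/L$. The chains therefore remain apart with probability at most
$$
\pi(w>L)+ae^{-(n-1)a/L}\le\pi(w>L)+\frac{L}{e(n-1)} .
$$
Since $Y$ is stationary and $e(n-1)\ge n$, the lemma follows. ∎

### A.2 Proof of Proposition 3.1

Let $\mathbb P$ and $\mathbb P_l$ be the laws of $(\mu,x,y)$ under the two priors, with the same exact likelihood. Then $d\mathbb P/d\mathbb P_l=\ell$. Let $w=\pi(x|y)/\pi_l(x|y)$. Its mean under $\mathbb P_l$ is at most one, so
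$$
\mathbb P(w>L)\le\mathbb P(\log\ell>t)+e^t\,\mathbb P_l(w>L)\le\mathbb P(\log\ell>t)+e^t/L .
$$
Average Lemma A.1 over $y$ and take $L=\sqrt{ne^t}$. ∎

### A.3 Proof of Theorem 3.2

Write $J=\widetilde F^{-1}F=I+E$. Then $p_{l,\mu}$ is the law of $J^{-1}x$ for $x\sim\mathcal N(\mu,I)$. With $x=\mu+\xi$,
$$
\log\ell=\tfrac12|E\mu|^2+\langle J^\top E\mu,\xi\rangle+S,\qquad S=\tfrac12\big(|J\xi|^2-|\xi|^2\big)-\log|\det J| . \tag{3}
$$
The singular values $s_i$ of $J$ lie in $[1-\delta,1+\delta]$. Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$,
$$
0\le\mathbb ES=\sum_i\Big(\frac{s_i^2-1}2-\log s_i\Big)\le\tfrac32\omega^2,\qquad \operatorname{Var}S=\tfrac12\sum_i(s_i^2-1)^2\le4\omega^2. \tag{4}
$$

(a) Given $\mu$, the mean of $\log\ell$ is at most $\frac12\beta^2+\frac32\omega^2$, and its standard deviation is at most $2(\beta+\omega)$. Apply Chebyshev's inequality and Proposition 3.1.

(b) Let $S'=S+\langle E^\top E\mu,\xi\rangle$. Since $\omega\le1$ and $\delta\beta\le1$, we have $\mathbb E|S'|\le5$. Hence $\mathbb P(|S'|>\sqrt\beta)\le5\beta^{-1/2}$. Take $t=\log(n/\beta)$ and $t'=t-\sqrt\beta$.

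If $t'<0$, then $z_n\le2-\beta/2$, and the claim is trivial for large $C$. Otherwise let $b=|E\mu|\le\beta$. Given $\mu$, the variable $\log\ell-S'$ has law $\mathcal N(b^2/2,b^2)$. It exceeds $t'$ with probability
$$
\bar\Phi(t'/b-b/2)\le\bar\Phi(t'/\beta-\beta/2)\le\bar\Phi(z_n)+C\beta^{-1/2},
$$
or with probability zero if $b=0$. Proposition 3.1 completes the proof. ∎

## B PROOFS OF SECTION 4

We use three standard Gaussian estimates.

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $a$ with probability at most $e^{-a^2/2}$.
- A standard Gaussian $k\times m$ matrix has expected operator norm at most $\sqrt k+\sqrt m$.
- Each of the events $\chi_k^2<k/2$ and $\chi_k^2>2k$ has probability at most $e^{-k/16}$.

We write $P_{\mathcal S}$ for the orthogonal projection onto a subspace $\mathcal S$.

### B.1 Supporting lemmas

The first lemma is a form of the soft covering lemma; see Cuff (2013).

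**Lemma B.1.** *Let $c,c_1,\dots,c_M$ be i.i.d., let $y\sim f(\cdot|c)$, and let $\bar f=\mathbb Ef(\cdot|c)$. For any density $f_0$ and any $L>0$,*
$$
\mathbb E\Big\|\frac1M\sum_if(\cdot|c_i)-\bar f\Big\|_{\rm TV}\le\mathbb P\big(f(y|c)>Lf_0(y)\big)+2(L/M)^{1/3}.
$$

*Proof.* Let $K=(M/L)^{1/3}$, and split $f$ according to whether $f\le LK\bar f$. The large part contributes at most $\mathbb P(f>LK\bar f)$. By Markov's inequality for $f_0/\bar f$, this is at most $\mathbb P(f>Lf_0)+1/K$. The average of the small parts has pointwise variance at most $LK\bar f^2/M$. It therefore contributes at most $\frac12\sqrt{LK/M}=1/(2K)$. ∎

The second lemma limits the score that adaptive products can find. Tracking the overlap of the queries with a hidden direction is an idea from Arias-Castro et al. (2013) and Simchowitz et al. (2018). Here we track all candidates at once, at two overlap levels.

**Lemma B.2.** *Let $U$ be a uniformly random orthogonal $k\times k$ matrix, and let $n\le k/2$. Fix vectors $(\bar r_i,b_i)_{i\in\mathcal C}$ of norm at most one, and levels $0<\eta_0\le\eta_1\le1/4$. Suppose that for $a\in\{0,1\}$ and all subspaces $\mathcal R,\mathcal L$ of dimension at most $n+1$,*
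$$
\#\{i:\ |P_{\mathcal R}b_i|^2+|P_{\mathcal L}\bar r_i|^2>\eta_a\}\le N_a,\qquad\text{where }N_a\ge1 .
$$
*An algorithm makes $n$ adaptive products with $U$ or $U^\top$ and outputs a unit vector $\hat x$. For $\epsilon\in(0,1)$, with probability at least $1-3\epsilon$, every $i$ with $\langle\hat x,b_i\rangle^2\ge1/2$ satisfies*
$$
\sqrt{k-n}\,\langle\bar r_i,Ub_i\rangle\le\sqrt{2\eta_0\log\frac{|\mathcal C|}\epsilon}+\sqrt{2\eta_1\log\frac{N_0}\epsilon}+\sqrt{2\log\frac{N_1}\epsilon}.
$$
*If the algorithm never uses $U^\top$, the hypothesis is needed only for $\mathcal L=\{0\}$.*

*Proof.* Fix the algorithm's random seed, and let $\mathcal F_j$ be the history after $j$ products. Let $\mathcal K_j$ be the span of the inputs to $U$ and the outputs of $U^\top$ so far. The algorithm knows $U$ on $\mathcal K_j$.

By linearity, we may assume that the next query is a unit vector $v\perp\mathcal K_j$ for $U$, or a unit vector $v'\perp U\mathcal K_j$ for $U^\top$. Then $\dim\mathcal K_j=j$. By induction and invariance of Haar measure, given $\mathcal F_j$, the restriction of $U$ to $\mathcal K_j^\perp$ is a uniformly random isometry onto $(U\mathcal K_j)^\perp$.

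*A martingale for each candidate.* Fix $i$ and omit it from the notation. Define
$$
X_j=\sqrt{k-n}\,\langle\bar r,UP_{\mathcal K_j}b\rangle\quad(j\le n),\qquad X_{n+1}=\sqrt{k-n}\,\langle\bar r,Ub\rangle .
$$
Let $\rho_j=\operatorname{dist}(\bar r,U\mathcal K_j)$ and $\varrho_j=\operatorname{dist}(b,\mathcal K_j)$.

If $\vartheta$ is uniform on the unit sphere of $\mathbb R^m$, comparison of even moments gives $\mathbb Ee^{\langle a,\vartheta\rangle}\le e^{|a|^2/(2m)}$. Hence, for every real $\alpha$,
$$
\mathbb E\big[e^{\alpha(X_{j+1}-X_j)}\,\big|\,\mathcal F_j\big]\le e^{\alpha^2\gamma_j/2},\qquad
\gamma_j=\begin{cases}\langle v,b\rangle^2\rho_j^2&\text{for a product with }U,\\ \langle v',\bar r\rangle^2\varrho_j^2&\text{for a product with }U^\top,\\ \rho_n^2\varrho_n^2&\text{for }j=n.\end{cases}
$$
For $j<n$ we have $\gamma_j\le\rho_j^2\varrho_j^2-\rho_{j+1}^2\varrho_{j+1}^2$. Thus $\sum_{j=0}^n\gamma_j\le1$.

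*Selection times.* Let $\mathcal R_j$ and $\mathcal L_j$ be the spans of the queries to $U$ and to $U^\top$, respectively, among the first $j$ queries. Set $\mathcal R_{n+1}=\mathcal R_n+\mathbb R\hat x$ and $\mathcal L_{n+1}=\mathcal L_n$. Define
$$
V_j=|P_{\mathcal R_j}b|^2+|P_{\mathcal L_j}\bar r|^2 .
$$
Then $V_{j+1}$ is $\mathcal F_j$-measurable. The queries of each type are orthonormal, so $\gamma_0+\dots+\gamma_{j-1}\le V_j$ for $j\le n$.

Call the candidate *$a$-selected* if $V_{n+1}>\eta_a$. In that case let $\tau_a$ be the first $j$ with $V_{j+1}>\eta_a$, and otherwise let $\tau_a=n$. These are stopping times with $\tau_0\le\tau_1$ and $V_{\tau_a}\le\eta_a$. Whether the candidate is $a$-selected is known at time $\tau_a$. In every run, at most $N_a$ candidates are $a$-selected.

*Three union bounds.* Apply optional stopping to the exponential supermartingales. For $\lambda>0$,
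$$
\begin{aligned}
\mathbb P(X_{\tau_0}>\lambda)&\le e^{-\lambda^2/(2\eta_0)},\\
\mathbb P(0\text{-selected},\ X_{\tau_1}-X_{\tau_0}>\lambda)&\le\mathbb P(0\text{-selected})\,e^{-\lambda^2/(2\eta_1)},\\
\mathbb P(1\text{-selected},\ X_{n+1}-X_{\tau_1}>\lambda)&\le\mathbb P(1\text{-selected})\,e^{-\lambda^2/2}.
\end{aligned}
$$
Summing over candidates turns the three prefactors into at most $|\mathcal C|$, $N_0$ and $N_1$. Choose each $\lambda$ to make its sum at most $\epsilon$. A candidate with $\langle\hat x,b\rangle^2\ge1/2$ is selected at both levels, so adding the three increments proves the lemma. ∎

### B.2 A general lower bound

**Proposition B.3.** *Let $\delta\le d^{-1/2}$ and $\beta^2\le\sqrt d$, with $\beta$ larger than an absolute constant. Let $k=\lfloor d/2\rfloor$ and $n\ge1$. For $h$ as specified below, suppose that $72(n+h)/k\le\eta_0\le\eta_1\le1/4$, and set*
$$
\Lambda=\frac{\sqrt k+2\sqrt h}{\sqrt{k-n}}\left(\sqrt{6\eta_0h}+\sqrt{2\eta_1\log\frac{72\beta n}{\eta_0}}+\sqrt{2\log\frac{72\beta n}{\eta_1}}\right). \tag{5}
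$$

*(I) If $h=3\beta^2$, then $\mathcal E_{\rm fwd}(n)\ge\bar\Phi(\Lambda-\beta+1/\beta)-C/\beta$.*

*(II) If $h=4t\sqrt k$ with $t\ge1$, then $\mathcal E_{\rm all}(n)\ge\bar\Phi(\Lambda-\beta+2)-C/\beta-C/t^2$.*

*Proof.* In case I, read every term $C/t^2$ below as zero. In both cases, $\beta^2\le h\le k/288$.

**Step 1: the instances.** Use (2) with blocks of dimension $k$, padding if $d$ is odd. A forward or inverse solve amounts to one product with $U$. An adjoint solve of either kind amounts to one product with $U^\top$.

The prior has $M$ equally likely means $(a_i,R_0b_i)$. Here $b_i=g_i/|g_i|$ for independent standard Gaussian vectors $g_i$. Let $i_*$ be the component that generates $x$, and let $\beta_0=\delta R_0$. Since $U$ is orthogonal,
$$
y=a_{i_*}+\beta_0Ub_{i_*}+s\zeta,\qquad s^2=1+\delta^2+\sigma^2\le1+2/\beta^2,
$$
where $\zeta\sim\mathcal N(0,I_k)$ is independent of $U$, $i_*$ and the means.

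*Case I.* Take $a_i=0$, $R_0=R$ and $M=\lceil e^{2\beta^2}\rceil$. Define the candidate set $\mathcal C=\{1,\dots,M\}$ and the residuals $r_i=y/s$.

*Case II.* Take independent $a_i\sim\mathcal N(0,\beta I_k)$, and set
$$
R_0^2=R^2(1-1/\beta),\qquad I_0=\tfrac k2\log(1+\beta/s^2),\qquad M=\lceil e^{I_0+2t\sqrt k}\rceil .
$$
Let $\kappa=\beta/(\beta+s^2)$. Bayes' rule for the channel $a\mapsto a+s\zeta$ gives
$$
\jmath(a,y):=\log\frac{\mathcal N(a;\kappa y,\kappa s^2I)}{\mathcal N(a;0,\beta I)}
=I_0+\frac12\left(\frac{|y|^2}{\beta+s^2}-\frac{|y-a|^2}{s^2}\right). \tag{6}
$$
Define
$$
\mathcal C=\{i:\ \jmath(a_i,y)\ge I_0-t\sqrt k\},\qquad r_i=\frac{\kappa y-a_i}{s\sqrt\kappa}.
$$

In case II, some means may have norm greater than $R$. The actual instance replaces each $a_i$ with $|a_i|^2>2\beta k$ by zero. All means then have norm at most $R$, because $2\beta k\le\beta d\le R^2/\beta$. The expected fraction replaced is at most $e^{-k/16}$. We may therefore analyze the unmodified means, with the sampler receiving the modified ones, at a cost of $2e^{-k/16}$ in the error.

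**Step 2: a test.** Fix a sampler. Consider three laws of $(U,\text{means},y,x)$:

- $\mathbb P$, under which $(x,y)$ is drawn from the model;
- $\mathbb A$, under which $y$ is drawn from the model and $x$ is the sampler's output;
- $\mathbb A_0$, defined like $\mathbb A$ but with $y$ drawn from its marginal law, independently of $U$ and the means.

Let $\mathcal T$ be the event that $x_2\ne0$ and some $i\in\mathcal C$ satisfies
$$
\langle x_2,b_i\rangle^2\ge|x_2|^2/2,\qquad\langle r_i,Ub_i\rangle>\Lambda .
$$
The sampler's error, averaged over instances, equals $\|\mathbb P-\mathbb A\|_{\rm TV}$. Its worst-case error is thus at least
$$
\mathbb P(\mathcal T)-\mathbb A_0(\mathcal T)-\|\mathbb A-\mathbb A_0\|_{\rm TV}. \tag{7}
$$
We will use the following consequence of $\beta^4\le d$. If $g\sim\mathcal N(0,I_k)$ and $v$ is independent of $g$ with $|v|\le\beta$, then
$$
\mathbb E\big(|g+v|^2-k\big)^2\le2k+4\beta^2+\beta^4\le Ck. \tag{8}
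$$

**Step 3: the data reveal little about $U$.** Given $U$, the centers $c_i=a_i+\beta_0Ub_i$ are i.i.d., and their law does not depend on $U$. Apply Lemma B.1 with $f(\cdot|c)=\mathcal N(c,s^2I)$.

In case I, take $f_0=\mathcal N(0,s^2I)$ and $L=e^{\beta^2}$. Then $\log(f/f_0)$ is normal with mean $\beta^2/(2s^2)$ and variance $\beta^2/s^2$. It exceeds $\log L$ with probability at most $\bar\Phi(\beta/2)$.

In case II, take $f_0=\mathcal N(0,(\beta+s^2)I)$ and $L=e^{I_0+t\sqrt k}$. Then
$$
\log\frac f{f_0}=I_0+\frac12\left(\frac{|y|^2}{\beta+s^2}-|\zeta|^2\right).
$$
By (8) and Chebyshev's inequality, this exceeds $\log L$ with probability at most $C/t^2$.

In both cases, $\|\mathbb A-\mathbb A_0\|_{\rm TV}\le C/\beta+C/t^2$.

**Step 4: posterior samples pass the test.** Under $\mathbb P$, we have $x_2=R_0b_{i_*}+\xi_2$ with $\xi_2\sim\mathcal N(0,I_k)$, and $R_0^2\ge\beta^2k$. Except with probability $2/\beta^2$, we have $|\xi_2|^2\le R_0^2/2$. This implies $\langle x_2,b_{i_*}\rangle^2\ge|x_2|^2/2$. Also, $i_*\in\mathcal C$ except with probability $C/t^2$, by (6) and (8).

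In case I, the score of $i_*$ has law $\mathcal N(\lambda,1)$, where $\lambda=\beta/s\ge\beta-1/\beta$.

In case II, Gaussian conditioning gives
$$
a_{i_*}=\kappa(y-\beta_0Ub_{i_*})-s\sqrt\kappa\,g,
$$
with $g$ standard normal and independent of $(U,b_{i_*},y)$. Hence $r_{i_*}=g+\lambda Ub_{i_*}$, where $\lambda=\beta_0\sqrt\kappa/s\ge\beta-2$. The score again has law $\mathcal N(\lambda,1)$. In both cases,
$$
\mathbb P(\mathcal T)\ge\bar\Phi(\Lambda-\lambda)-C/\beta-C/t^2 .
$$

**Step 5: no subspace is close to many candidates.** Work under $\mathbb A_0$, conditionally on $y$. The pairs $(a_i,g_i)$ are i.i.d. In case II, the definition of $\mathcal C$ and (6) give, for every Borel set $B$,
$$
M\,\mathbb A_0(i\in\mathcal C,\ r_i\in B\mid y)\le Me^{-I_0+t\sqrt k}\,\mathcal N(0,I)(B)\le e^h\,\mathcal N(0,I)(B).
$$
The same final bound holds for $g_i$ in place of $r_i$, in both cases. Consequently, if a property of $m$ vectors has probability $\epsilon$ for independent standard Gaussians, the expected number of $m$-tuples of distinct candidates having it is at most $e^{hm}\epsilon$. This applies to the $g_i$, and in case II to the $r_i$.

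Take $m=1$. Except with probability $Ce^{-h/2}$,
$$
|\mathcal C|\le e^{2h},\qquad |g_i|^2\ge k/2,\qquad |r_i|\le\sqrt k+2\sqrt h\qquad(i\in\mathcal C).
$$
In case I, the last bound follows instead by averaging over $y$, since $|y/s|$ is distributed as the norm of a standard Gaussian vector shifted by at most $\beta$.

Next, let $G$ be a standard Gaussian $k\times m$ matrix. The function $\max_{\dim\mathcal S\le2n}\|P_{\mathcal S}G\|_F$ is 1-Lipschitz and at most $\sqrt{2n}\,\|G\|_2$. It exceeds $\sqrt{2nk}+\sqrt{2nm}+2\sqrt{mh}$ with probability at most $e^{-2mh}$. Sum over tuples and over $m\ge1$. Except with probability $2e^{-h}$, every set of $m$ candidates and every subspace $\mathcal S$ of dimension at most $2n$ satisfy
$$
\sum_i|P_{\mathcal S}g_i|^2\le6nk+m(6n+12h).
$$
Suppose that $\eta\ge72(n+h)/k$ and that $m\ge1$ candidates have $|P_{\mathcal S}g_i|^2>\eta k/3$. Then $m\eta k/3<6nk+m\eta k/6$, so $m<36n/\eta$. In case II, the same argument applies to the $r_i$.

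Set $\bar r_i=r_i/(\sqrt k+2\sqrt h)$. Then
$$
|P_{\mathcal R}b_i|^2\le\frac{2|P_{\mathcal R}g_i|^2}k,\qquad |P_{\mathcal L}\bar r_i|^2\le\frac{|P_{\mathcal L}r_i|^2}k .
$$
If the two left sides sum to more than $\eta$, one of the two squared projections on the right exceeds $\eta k/3$. Thus the hypothesis of Lemma B.2 holds with $N_a=72n/\eta_a$. In case I, only $\mathcal L=\{0\}$ is needed.

**Step 6: the sampler fails the test.** Under $\mathbb A_0$, the matrix $U$ is independent of $y$ and the means. These determine $\mathcal C$, $r_i$ and $b_i$. Condition on them, and apply Lemma B.2 with $\hat x=x_2/|x_2|$ and $\epsilon=1/\beta$. Since $\log(\beta|\mathcal C|)\le3h$, the resulting bound on the score is at most $\Lambda$. Hence $\mathbb A_0(\mathcal T)\le C/\beta$.

Substituting Steps 3, 4 and 6 into (7) proves the proposition. ∎

In the next two proofs we bound the last square root in (5) using $\sqrt{2a}\le\beta/2+a/\beta$. This gives
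$$
\sqrt{2\log(72\beta n/\eta_1)}\le\beta+z_n+\beta^{-1}\log(72\beta/\eta_1). \tag{9}
$$

### B.3 Proof of Theorem 4.1

We may assume that $\beta$ is large and $\log n\le\beta^2$, since otherwise the claim is trivial for large $C$. Apply Proposition B.3(I) with $\eta_0=\eta_1=\beta^{-3}$. This choice is admissible because $n+h\le4d/\beta^4$.

The prefactor in (5) is $1+O(\beta^{-2})$, and the first two square roots are $O(\beta^{-1/2})$. By (9), $\Lambda\le\beta+z_n+O(\beta^{-1/2})$. The theorem follows because $\bar\Phi$ is Lipschitz. ∎

### B.4 Proof of Theorem 4.2

We may assume that $|z_n|$ is large. Since $|z_n|\le\beta/2$, so is $\beta$. By padding, we may also assume that $d\le\lceil e^{\beta^2}\rceil$. The hypotheses survive this reduction because $n\le e^{\beta^2/2}$.

Apply Proposition B.3(II) with
$$
t=c|z_n|\ge1,\qquad \eta_0=72(n+h)/k,\qquad \eta_1=\beta^{-2}.
$$
We have $\eta_0\le Ct/\sqrt d\le Cc\beta^{-2}$, so the choice is admissible for small $c$.

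The prefactor in (5) is $1+O(\sqrt t\,d^{-1/4})=1+O(1/\beta)$. The first square root is $O(t)$. The second is $O(1)$, because $72n/\eta_0\le k\le e^{\beta^2}$. By (9),
$$
\Lambda-\beta+2\le z_n+C_1t
$$
for an absolute constant $C_1$. Choose $c\le1/(2C_1)$. The error is then at least
$$
\Phi(|z_n|/2)-C/\beta-C/t^2\ge1-C/|z_n| . \qquad∎
$$

### B.5 Proof of Theorem 4.4

By decreasing $\delta$, we may assume that $\theta\log d\le\beta^2\le\sqrt d$. Fix $t$ so large that the term $C/t^2$ in Proposition B.3 is less than $(1-\varepsilon)/2$. Take $n=\lceil cd\rceil$ in case I and $n=\lceil c\beta^2\sqrt d\rceil$ in case II. Set $\eta_0=\eta_1=72(n+h)/k$.

As $d\to\infty$, we have $\eta_0\le Cc+o(1)$, so the choice is admissible for small $c$. In both cases,
$$
\eta_0h\le(Ctc+o(1))\beta^2,\qquad \log(72\beta n/\eta_0)\le\log(\beta d)\le(1/\theta+o(1))\beta^2 .
$$
Thus $\Lambda\le\big(\sqrt{2/\theta}+C\sqrt{tc}+o(1)\big)\beta$. Since $\theta>2$, a small enough $c$ makes $\Lambda-\beta\to-\infty$. The error then exceeds $\varepsilon$ for all large $d$. ∎

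## C PROOF OF SECTION 5

We prove Proposition 5.1. First replace the model $x=\mu_i+\xi$ by $x=\mu_i+J^{-1}\xi$. By (4) and Pinsker's inequality, the joint law of $(x,y)$ changes by at most $\omega$ in total variation. The error of any sampler therefore changes by at most $2\omega$.

In the new model, $y=A\mu_i+\widetilde A\xi+e$. Let $\Gamma=\widetilde A\widetilde A^\top+\sigma^2I$. Then
$$
\bar y:=\Gamma^{-1/2}y=a_{i_*}+\Delta_{i_*}+\zeta,\qquad a_i=\Gamma^{-1/2}\widetilde A\mu_i,\qquad \Delta_i=\Gamma^{-1/2}\widetilde AE\mu_i .
$$
Here $\zeta$ is standard normal, the $a_i$ are known, and $|\Delta_i|\le\beta$.

**The plausible components are close together.** Let $\rho=\beta+\sqrt{2L}$ and
$$
\mathcal C=\{i:\ |\bar y-a_i|^2\le\min_j|\bar y-a_j|^2+\rho^2\}.
$$
Write $D_i=|a_i-a_{i_*}|$. With probability at least $1-\varepsilon$, we have $|\langle\zeta,a_i-a_{i_*}\rangle|\le\sqrt{2L}\,D_i$ for all $i$. On this event,
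$$
|\bar y-a_i|^2-|\bar y-a_{i_*}|^2\ge D_i^2-2\rho D_i\ge-\rho^2 .
$$
It follows that $i_*\in\mathcal C$ and that $D_i\le(1+\sqrt2)\rho$ for all $i\in\mathcal C$. Hence the expected posterior mass outside $\mathcal C$ is at most $\varepsilon$. Except with probability $\varepsilon$, the set $\{a_i:i\in\mathcal C\}$ has diameter at most $5\rho$.

**Their weights can be sketched.** Fix $i_0\in\mathcal C$. Up to a common constant, the posterior log-weight of $i$ is
$$
\log\nu_i-\tfrac12|\bar y-a_i|^2+\langle\bar y-a_{i_0},\Delta_i\rangle+\langle a_{i_0}-a_i-\tfrac12\Delta_i,\ \Delta_i\rangle .
$$
For any $v$, the single adjoint solve $A^\top\Gamma^{-1/2}v$ gives $\langle v,\Delta_i\rangle$ for all $i$. One solve therefore gives the third term.

For the last term, draw a standard Gaussian matrix $\Xi$ with $m$ columns. Then $m$ adjoint solves give $\Xi^\top\Delta_i$ for all $i$. For $\gamma\le1$, we have $\mathbb P(|\chi_m^2/m-1|>\gamma)\le2e^{-m\gamma^2/8}$. By polarization, for fixed $v$ and $v'$,
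$$
\mathbb P\Big(\big|\tfrac1m\langle\Xi^\top v,\Xi^\top v'\rangle-\langle v,v'\rangle\big|>\gamma|v||v'|\Big)\le4e^{-m\gamma^2/8}.
$$
When the diameter bound holds, the two vectors in the last term have norms at most $6\rho$ and $\beta$. Take $\gamma=\varepsilon/(6\rho\beta)$ and $m=\lceil8L/\gamma^2\rceil$. Except with probability $\varepsilon$, all log-weights in $\mathcal C$ are then known to within $\varepsilon$. Sampling $i\in\mathcal C$ from these estimates adds at most $2\varepsilon$ to the error.

Finally, compute $A\mu_i$ with one forward solve. Draw $\xi$ from its Gaussian conditional law given $\widetilde A\xi+e=y-A\mu_i$. Output $\mu_i+F^{-1}\widetilde F\xi$, which takes one inverse solve. The errors sum to at most $5\varepsilon+2\omega$, and $m=O(\varepsilon^{-2}\beta^2(\beta^2+L)L)$. ∎
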